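# Sharp Conditional Thresholds for the Metric Embedding Problem in Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ vectors at pairwise relative Hamming distance at least $\alpha$, the *metric embedding* problem asks for the fewest coordinates on which the relative distance is at least $\beta<\alpha$. Charikar, Guruswami, Kumar, Rajagopalan and Sahai left its complexity open. Random sampling finds about $2\ln m/D(\beta\|\alpha)$ coordinates, where $D$ is relative entropy. We show that for fixed $\alpha,\beta$ and unrestricted alphabets, even the leading constant cannot be improved in time that is fixed-parameter tractable in the optimum, unless W[2] has randomized fixed-parameter algorithms.

We then suppose that some $o(\log m)$ coordinates achieve a distance $\gamma\ge\beta$. Under the randomized Exponential Time Hypothesis (ETH), we determine for every fixed $\alpha,\beta,\gamma$ the length that polynomial time can reach, up to a factor $1+o(1)$. Sampling stays optimal until $\gamma$ passes an explicit critical value, and a new greedy algorithm is optimal beyond it. For Boolean vectors with $\beta<\alpha<1/2$, under the same hypothesis, we determine the approximation ratio up to a factor depending only on $\beta$.

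## 1 Introduction

A dimension reduction problem asks for a small set of features that retains some property of the data. Charikar et al. [4] built a framework for such problems. One of their basic examples is the *distinct vectors* problem, in which the retained features must tell all the points apart. They proved that its approximability is logarithmic. In their closing section they proposed a robust version, the metric embedding problem, in which every two points must differ on a $\beta$ fraction of the retained features. In coding terms, we are given the list of words of a code and must puncture it as far as possible while keeping relative distance $\beta$.

There is an easy algorithm that hardly looks at the data: retain $O(\log m)$ random features and take a union bound over the pairs of points. One would expect to do much better when a very short solution exists. For distinct vectors, the union bound over pairs is indeed known to waste a factor of two [3].

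**Our contributions.** We determine when a short solution helps and by how much, over unrestricted alphabets and under the assumptions above. A short solution of distance exactly $\beta$ does not help at all. Neither does one of distance $(1+\beta)/2$. At a larger distance it begins to help, and we give an algorithm and a lower bound with the same leading constant. Section 2 has the precise statements.

**Related work.** We know of no earlier lower bound for the metric embedding problem. The closest algorithmic result is that of Berman, DasGupta and Kao [3], who used an entropy potential to improve the ratio for distinct vectors from $2\ln m$ to $1+\ln m$. Cui [5] obtained a partial improvement when each pair must differ in a prescribed small number of features. Our algorithm also charges points in place of pairs. It does so inside a pessimistic estimator in the sense of Raghavan [16].

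The tight hardness results for SET COVER [8, 6] do not apply here. The optimum is $O(\log m)$, so exhaustive search takes quasi-polynomial time, as for the problems of limited nondeterminism in [15]. Closer to our setting is the parameterized inapproximability of SET COVER, due to Karthik, Laekhanukit and Manurangsi [13], Lin [14], and Guruswami and Ren [11]. Hashing the labels of a constraint system into a small range is an idea from that line of work and from color-coding [1]. We additionally need a solution that covers every element with a prescribed frequency, and the exact large-deviation exponent. Our starting point is the parameterized PCP theorem of Guruswami, Lin, Ren, Sun and Wu [9, 10].

## 2 The problem and its thresholds

Let $S$ be a set of $m\ge2$ points with $n$ dimensions. The alphabet is unrestricted except in Section 5. For $K\subseteq[n]$, let $\mathrm{dist}_K(x,y)$ count the dimensions of $K$ in which $x$ and $y$ differ. A nonempty set $K$ is *$\beta$-separating* if $\mathrm{dist}_K(x,y)\ge\beta|K|$ for all distinct $x,y\in S$.

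The input is an $S$ for which $[n]$ is $\alpha$-separating, and OPT is the least size of a $\beta$-separating set. Throughout, $\alpha,\beta,\gamma$ are fixed rationals with $0<\beta<\alpha<1$ and $\beta\le\gamma<1$. Hidden constants may depend on them and on accuracy parameters. Randomized algorithms must succeed with probability $2/3$. Write

$$D(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$

Define

$$\gamma^*=\begin{cases}\beta&\text{if }\gamma\le\frac{1+\beta}2,\\[2pt] 1-\dfrac{(1-\beta)(1-\gamma)}{\gamma-\beta}&\text{otherwise,}\end{cases}\qquad \Lambda=\max\Big\{\tfrac12D(\beta\|\alpha),\ D(\beta\|\gamma^*)\Big\}.$$

With $a^*=\min\{\gamma-\beta,1-\gamma\}/(1-\beta)$, both cases satisfy

$$(1-a^*)(1-\gamma^*)=1-\gamma,\qquad a^*(1-\beta)\le1-\gamma. \tag{1}$$

**Our results.** Sampling finds a solution of size $\lceil2\ln m/D(\beta\|\alpha)\rceil$ (Lemma 1). For every $\epsilon>0$ we prove the following.

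(i) **Bounded optimum.** Unless W[2] has randomized fixed-parameter algorithms, no algorithm that is fixed-parameter tractable in $k$ distinguishes $\mathrm{OPT}\le k$ from $\mathrm{OPT}>(2-\epsilon)\ln m/D(\beta\|\alpha)$ (Theorem 7).

(ii) **The threshold.** If there is a $\gamma$-separating set of size $o(\log m)$, we find a $\beta$-separating set of size at most $(1+\epsilon)\ln m/\Lambda$ in polynomial time (Theorem 5). Under randomized ETH, size $(1-\epsilon)\ln m/\Lambda$ cannot be reached in polynomial time, even if there is a $\gamma$-separating set of size at most $(\ln\ln m)^2$ (Theorem 11).

(iii) **Boolean vectors.** For $\alpha<1/2$, sampling has approximation ratio $(2\ln2+o(1))/D(\beta\|\alpha)$. Under randomized ETH, no polynomial-time algorithm has ratio $(1-\epsilon)D(\beta\|\frac12)/D(\beta\|\alpha)$ (Theorem 12).

For example, take $\alpha=1/2$ and $\beta=1/4$. The threshold in (ii) is about $15.3\ln m$ for all $\gamma$ up to about $0.67$. It falls to about $0.92\ln m$ at $\gamma=0.9$.

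## 3 Algorithms

### 3.1 Sampling

The following baseline is standard.

**Lemma 1** *A $\beta$-separating set of size at most $s=\lceil2\ln m/D(\beta\|\alpha)\rceil$ can be found in deterministic polynomial time.*

**Proof.** If $n\le s$, return $[n]$. Otherwise let $K$ be a random $s$-subset of $[n]$. Hoeffding's bound for sampling without replacement [12] gives $\Pr[\mathrm{dist}_K(x,y)<\beta s]\le\exp(-sD(\beta\|\alpha))\le m^{-2}$ for each pair. The expected number of bad pairs is therefore below one. Its conditional expectations are sums of hypergeometric tails, so the choice can be derandomized. ■

### 3.2 Exploiting a short solution

Assume $\gamma>(1+\beta)/2$, since otherwise Lemma 1 already matches the threshold. Let $K^*$ be an unknown $\gamma$-separating set of size $k$.

**Intuition.** A random dimension of $K^*$ separates any given pair with probability at least $\gamma$. Since $K^*$ is short, it does more: in a large set of points, it sends roughly a $\gamma$ fraction into much smaller classes. This lets us charge a class of $c$ points about $c$ in place of $c^2$, which saves a factor of two. A dimension cannot be selected twice, so a greedy algorithm may gradually use up $K^*$. The next lemma shows that either the unused part is still good or the used part is already a solution.

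**Lemma 2** *Let $B\subseteq K^*$. If $|B|\ge a^*k$, then $B$ is $\beta$-separating. Otherwise $K^*\setminus B$ is $\gamma^*$-separating.*

**Proof.** Two points agree on at most $(1-\gamma)k$ dimensions of $K^*$. In the present range of $\gamma$, this quantity equals both $(1-\beta)a^*k$ and $(1-\gamma^*)(1-a^*)k$. ■

**The algorithm.** Fix an integer $b\ge2$ such that $\gamma_0=\gamma^*-2/b>\beta$. Put

$$L=b^b,\qquad k_0=\Big\lfloor\frac{\ln m}{b\ln L}\Big\rfloor,\qquad Q=bL^{k_0},$$

$$\psi(c)=b^{\lfloor\log_Lc\rfloor},\qquad \varphi(c)=c\cdot\min\{c-1,\ Q\psi(c)\}.$$

Then $\varphi(1)=0$, $\varphi(c)\ge1$ for $c\ge2$, and $\varphi(m)\le b\,m^{1+2/b}$. For $C\subseteq S$ and $I\subseteq[n]$, let $C/I$ be the partition of $C$ into classes of points that agree on $I$. Define $z\in(0,1)$ by $1-z=\frac{\beta(1-\gamma_0)}{\gamma_0(1-\beta)}$, and let

$$\Phi(K)=\mathbf E_I\sum_{C\in S/I}\varphi(|C|),$$

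where $I$ contains each member of $K$ independently with probability $z$. The algorithm is given in Figure 1.

> 1. Set $s=1+\lfloor\ln\varphi(m)/D(\beta\|\gamma_0)\rfloor$ and $K=\emptyset$.
> 2. Repeat $\min\{s,n\}$ times: add to $K$ a dimension $j\notin K$ that minimizes $\Phi(K\cup\{j\})$.
> 3. Examine all subsets of $K$ and return a smallest $\beta$-separating one.

Figure 1: Algorithm greedy puncturing

Since $s=O(\log m)$, there are polynomially many subsets of $K$. Both the evaluation of $\Phi$ and Step 3 therefore take polynomial time.

**Lemma 3** *Let $B$ be $\gamma^*$-separating with $|B|\le k_0$. For every nonempty $C\subseteq S$,*

$$\frac1{|B|}\sum_{j\in B}\ \sum_{C'\in C/\{j\}}\varphi(|C'|)\le(1-\gamma_0)\,\varphi(|C|).$$

**Proof.** Let $c=|C|$. Suppose first that $\varphi(c)=c(c-1)$. The inner sum is at most the number of ordered pairs of distinct points of $C$ that agree in dimension $j$. Each pair agrees on at most a $1-\gamma^*$ fraction of $B$, and the claim follows.

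Otherwise $\varphi(c)=Qc\,\psi(c)$ and $c>Q$. Let $c_j(x)$ be the size of the class of $x$ in $C/\{j\}$. The inner sum is at most $Q\sum_{x\in C}\psi(c_j(x))$. Call $(x,j)$ *heavy* if $c_j(x)>c/L$. A heavy pair has $\psi(c_j(x))\le\psi(c)$, and any other pair has $\psi(c_j(x))\le\psi(c)/b$.

Restrict each $x\in C$ to $B$ and replace its non-heavy entries by a star. Each dimension has fewer than $L$ heavy symbols, so at most $L^{|B|}\le Q/b<c/b$ words arise. Two points with the same word agree on all their heavy entries. Hence the points with more than $(1-\gamma^*)|B|$ heavy entries have distinct words, and there are fewer than $c/b$ of them.

The fraction of heavy pairs in $C\times B$ is thus at most $1-\gamma^*+1/b$. The left side of the lemma is at most $Qc\,\psi(c)(1-\gamma^*+2/b)$, as required. ■

**Lemma 4** *If $k\le k_0$, then the final set $K$ has a $\beta$-separating subset.*

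**Proof.** If $|K\cap K^*|\ge a^*k$, apply Lemma 2. Otherwise the loop ran $s$ times, and before each step the set $B=K^*\setminus K$ was $\gamma^*$-separating. Condition on whether the new dimension belongs to $I$. Lemma 3 gives

$$\frac1{|B|}\sum_{j\in B}\Phi(K\cup\{j\})\le\big(1-z+z(1-\gamma_0)\big)\Phi(K)=(1-z\gamma_0)\Phi(K).$$

The choice of $z$ gives $1-z\gamma_0=\frac{1-\gamma_0}{1-\beta}=(1-z)^\beta\exp(-D(\beta\|\gamma_0))$. At the end, therefore,

$$\Phi(K)\le\varphi(m)(1-z\gamma_0)^s<(1-z)^{\beta s}.$$

Suppose some pair had $\mathrm{dist}_K(x,y)<\beta s$. With probability at least $(1-z)^{\beta s}$, the set $I$ would miss every dimension in which $x$ and $y$ differ, and $S/I$ would have a class of size at least two. This would give $\Phi(K)\ge(1-z)^{\beta s}$. So $K$ itself is $\beta$-separating. ■

As $b$ grows, $s$ is at most $(1+o_b(1))\ln m/D(\beta\|\gamma^*)+O(1)$. Taking the better of this algorithm and Lemma 1 proves the upper bound.

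**Theorem 5** *For every $\epsilon>0$ there are $\kappa>0$ and a deterministic polynomial-time algorithm with the following guarantee. If $m$ is sufficiently large and $S$ has a $\gamma$-separating set of size at most $\kappa\ln m$, the algorithm returns a $\beta$-separating set of size at most $(1+\epsilon)\ln m/\Lambda$.*

## 4 Hardness over arbitrary alphabets

Our reductions have a large integer parameter $R$, and $o(1)$ refers to $R\to\infty$. They use a small constant $\zeta\le1/4$ with $1/\zeta$ an integer, and a rational $\beta_0\in(0,\beta)$ close to $\beta$. Stirling's formula gives, for fixed $q\in(\beta_0,1)$ and $t=O(\ln R)$,

$$\Pr\big[\mathrm{Bin}(t,q)=\lfloor\beta_0t\rfloor\big]\ge\exp\big(-tD(\beta_0\|q)\big)R^{-o(1)}. \tag{2}$$

### 4.1 Blocks and noise

We start with a set of *structural* dimensions. The points are divided into *blocks*, and each block has a set of *active* structural dimensions. In an active dimension, every point of the block gets its own symbol. In an inactive one, all points of the block share a symbol. Different blocks use different symbols. Thus two points of one block differ exactly on its active dimensions, and points of different blocks differ on all structural dimensions.

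We then append $R^4$ *noise* dimensions. Fix a rational $\rho\in(0,1)$ with $\alpha'=1-\rho^2>\alpha$. Each noise entry is independently a common *blank* symbol with probability $\rho$, and otherwise a symbol private to its point. Two points differ in a noise dimension with probability $\alpha'$.

**Lemma 6** *Suppose there are at most $R^2$ points and at most $R^3$ structural dimensions. With probability $1-o(1)$, both of the following hold.*

*(i) The set of all dimensions is $\alpha$-separating.*

*(ii) For every set $F$ of noise dimensions, every block with at least $R^\zeta\exp(|F|D(\beta_0\|\alpha')/2)$ points contains two points with $\mathrm{dist}_F(x,y)\le\beta_0|F|$.*

**Proof.** By Hoeffding's bound, with probability $1-o(1)$ every pair differs in at least $\frac{\alpha+\alpha'}2R^4\ge\alpha(R^4+R^3)$ noise dimensions. This proves (i).

For (ii), fix a block and a set $F$ satisfying the size condition, so $|F|=O(\ln R)$. Put $t=\lfloor\beta_0|F|\rfloor$ and $v=\lfloor t\rho/(1+\rho)\rfloor$. Let $\mathcal E_{xy}$ be the event that, within $F$, the points $x,y$ differ in exactly $t$ dimensions, of which exactly $v$ are blank in $x$ and exactly $v$ are blank in $y$.

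Given that $x$ and $y$ differ in a dimension, each of them is the blank one with probability $\rho/(1+\rho)$. So given $t$ differences, we are asking a multinomial vector to take a value within $O(1)$ of its mean. This has probability $(t+2)^{-O(1)}$. By (2),

$$\pi:=\Pr[\mathcal E_{xy}]\ge\exp\big(-|F|D(\beta_0\|\alpha')\big)R^{-o(1)}.$$

The event forces each of $x,y$ to have exactly $|F|-t+v$ blanks in $F$. If $q$ is the probability that one point has this many, then $\pi\le q^2$. By symmetry among dimensions, the conditional probability of $\mathcal E_{xy}$ given $x$ is $\pi/q$ when $x$ has this many blanks, and zero otherwise. Hence for distinct $x,y,y'$,

$$\Pr[\mathcal E_{xy}\cap\mathcal E_{xy'}]=\pi^2/q\le\pi^{3/2}.$$

Take two disjoint groups of $M=\lceil\pi^{-1/2}\rceil$ points. Let $X$ count the events $\mathcal E_{xy}$ that occur across the groups. Then $\mu=\mathbf E[X]=M^2\pi\ge1$, and

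$$\mathbf E[X^2]\le\mu^2+2\mu^{3/2}+\mu\le4\mu^2.$$

So $X>0$ with probability at least $1/4$. The block has room for $R^{\zeta-o(1)}$ independent trials of this kind, and all of them fail with probability at most $\exp(-R^{\zeta-o(1)})$. There are only $\exp(O(\ln^2R))$ choices of the block and $F$. ■

### 4.2 Hardness with a bounded optimum

**Theorem 7** *Let $\epsilon>0$. Unless* W[2] *has randomized fixed-parameter algorithms, no randomized algorithm running in time $g(k)(mn)^{O(1)}$, with $g$ computable, distinguishes $\mathrm{OPT}\le k$ from*

$$\mathrm{OPT}>\max\Big\{k,\ \frac{(2-\epsilon)\ln m}{D(\beta\|\alpha)}\Big\}.$$

**Proof.** We reduce from the problem of deciding whether $\ell$ sets of a family $\mathcal F$ cover a universe $U$, which is W[2]-hard with parameter $\ell$ [7]. Choose $k=O(\ell)$ such that $\beta k$ is an integer and $(1-\beta)k\ge\ell$.

The structural dimensions form groups $G_1,\dots,G_k$. Each of the first $\ell$ groups is a copy of $\mathcal F$. Each of the other $k-\ell\ge\beta k$ groups is a single dimension, called an *anchor*. We use the following active sets:

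- $Z_I=\bigcup_{i\in I}G_i$, for every $I\subseteq[k]$ of size $\beta k$;
- $Z_u$, for every $u\in U$, consisting of $\beta k-1$ fixed anchors and all copies of sets containing $u$.

Take $R$ large in terms of $k$, with $R^\zeta$ at least the number of active sets and the number of structural dimensions. Make one block of $\lceil R^{1+\zeta}\rceil$ points for each active set, and append noise. Then $R\le m\le R^{1+3\zeta}$, and the reduction is fixed-parameter tractable. Assume the conclusions of Lemma 6.

If a cover exists, choose one dimension from each group so that the chosen sets cover $U$. These $k$ dimensions meet each active set at least $\beta k$ times, so $\mathrm{OPT}\le k$.

Suppose no cover exists. We claim that every nonempty structural set $J$ has $|J\cap Z|<\beta|J|$ for some active set $Z$. Suppose not. The average of $|J\cap Z_I|$ over $I$ is $\beta|J|$, so every $|J\cap Z_I|$ equals $\beta|J|$. Exchanging one member of $I$ shows that all the numbers $|J\cap G_i|$ are equal. Some groups are singletons and $J$ is nonempty, so these numbers equal one and $|J|=k$. The conditions for the sets $Z_u$ now say that the $\ell$ non-anchors of $J$ cover $U$, a contradiction.

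Consider any nonempty $K$ with $|K|\le2\ln R/D(\beta_0\|\alpha')$. Let $J$ be its structural part and $F$ its noise part. Take the block given by the claim, or any block if $J$ is empty. Lemma 6 supplies two points of this block with $\mathrm{dist}_F\le\beta_0|F|$, and they have $\mathrm{dist}_K<\beta|K|$. Hence

$$\mathrm{OPT}>\frac{2\ln m}{(1+3\zeta)D(\beta_0\|\alpha')}.$$

This exceeds the stated bound when $\zeta$, $\beta-\beta_0$ and $\alpha'-\alpha$ are small and $R$ is large. ■

**Corollary 8** *For every $\epsilon>0$, approximation ratio $\epsilon\ln m$ is achievable in polynomial time for large $m$. Under the assumption of Theorem 7, ratio $\ln m/\omega(m)$ is not, for any computable nondecreasing unbounded $\omega$.*

**Proof.** For the first statement, try all sets up to a suitable constant size and then use Lemma 1. For the second, take $R$ in the reduction so large that $\omega(R)\ge kD(\beta\|\alpha)$. When $\mathrm{OPT}\le k$, the algorithm would return at most $\ln m/D(\beta\|\alpha)$ dimensions, which distinguishes the two cases. ■

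### 4.3 Hardness with slack in the distance

The preceding proof relies on equality in an averaging argument, so it says nothing when $\gamma>\beta$. We now start from a problem with a gap.

A 2-CSP has $p$ constraints, each on two variables with labels in $[N]$. We may assume there are at most $2p$ variables. Its *value* is the largest fraction of constraints satisfied by one assignment. Randomized ETH states that for some $c>0$, no randomized algorithm solves 3SAT on $\nu$ variables in time $2^{c\nu}$.

**Theorem 9** ([9] with parallel repetition; see [10, Corollary 1.3] and [2]) *Assume randomized ETH. For every $\eta>0$, no randomized algorithm running in time $g(p)N^{O(1)}$, with $g$ computable, distinguishes satisfiable 2-CSPs from those of value at most $\eta/2$.*

These papers state the result for deterministic algorithms under ETH. Their proofs are reductions from 3SAT, so they give the randomized form as well.

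Given a 2-CSP, let $R$ be the least integer, above a suitable constant, with $R\ge N$ and $\ln\ln\ln R\ge p$. Time $R^{O(1)}$ is then fixed-parameter time. Put $H=\lceil\ln R\rceil^3$, so that $H^{2p}=R^{o(1)}$. Let $r\ge6\eta^{-2}\ln H$ be an integer.

A *label dimension* is a triple $(e,i,\tau)$, where $e$ is a constraint, $i\in[r]$, and $\tau$ is a pair of labels satisfying $e$. A satisfying assignment $\sigma$ determines a set $K_\sigma$ of $pr$ label dimensions, one for each $(e,i)$.

For a constant $\theta$ with $\beta\le\theta<1-\eta$, a random *$\theta$-test* $Z$ is drawn as follows.

1. For each variable choose an independent uniformly random map $[N]\to[H]$. Write $h(\tau)\in[H]^2$ for the image of a pair of labels under the maps of its two variables.
2. Fill a table $T(e,i,u)$, for $u\in[H]^2$, with independent bits of mean $\theta+\eta$.
3. Call $T$ *safe* if, for every map $w$ from the variables to $[H]$, at least $\theta pr$ of the $pr$ entries $T(e,i,w|_e)$ are ones. If $T$ is not safe, replace it by the all-ones table.
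4. Let $Z=\{(e,i,\tau):T(e,i,h(\tau))=1\}$.

Safety can be checked by trying all of the at most $H^{2p}$ maps $w$.

**Lemma 10** *(i) If $\sigma$ is a satisfying assignment, then always $|Z\cap K_\sigma|\ge\theta pr$.*

*(ii) If the value is at most $\eta/2$, then every set $J$ of $O(\ln R)$ label dimensions satisfies*

$$\Pr\big[|Z\cap J|\le\beta_0|J|\big]\ge\exp\big(-|J|D(\beta_0\|\theta+\eta)\big)R^{-o(1)}.$$

**Proof.** For (i), apply safety to the hashed assignment $w=h(\sigma)$.

For (ii), the set $J$ mentions at most $2|J|$ variable–label pairs, and $H\ge4|J|^2$. With probability at least $1/2$, each variable's map is injective on the labels that $J$ mentions for it. Condition on such maps. Then $J$ corresponds to a set $P$ of $|J|$ distinct table positions. By (2), the probability that at most $\beta_0|J|$ of them hold ones is at least the bound in the statement. It remains to show that $T$ is safe with probability at least $1/2$, whatever its entries on $P$ are.

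Fix $w$. Give each variable the unique mentioned label that hashes to its value under $w$, or an arbitrary label if there is none. If $(e,i,w|_e)\in P$, this assignment satisfies $e$. So at most $\eta pr/2$ of the $pr$ positions examined for $w$ lie in $P$.

The remaining positions hold independent bits. Their sum has mean at least $(1-\eta/2)(\theta+\eta)pr\ge(\theta+\eta/2)pr$. By Hoeffding's bound, it is below $\theta pr$ with probability at most $\exp(-\eta^2pr/2)\le H^{-3p}$. A union bound over the maps $w$ finishes the proof. ■

**Theorem 11** *Assume randomized ETH and let $\epsilon>0$. No randomized polynomial-time algorithm finds a $\beta$-separating set of size at most $(1-\epsilon)\ln m/\Lambda$ on all sufficiently large inputs that have a $\gamma$-separating set of size at most $(\ln\ln m)^2$.*

**Proof.** *Constants.* Choose $\zeta$ with $(1-\epsilon)(1+\zeta)(1+4\zeta)\le1$, and put $\Lambda'=(1+\zeta)\Lambda$. Let $a$ be a rational slightly below $a^*$, or $a=0$ if $a^*=0$. Define $\theta_1$ by

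$$(1-a)(1-\theta_1)=1-\gamma. \tag{3}$$

By (1), $\theta_1\ge\gamma^*$ is as close to $\gamma^*$ as we wish, and $a(1-\beta)<1-\gamma$. We can therefore choose $\beta_0$ close to $\beta$ and a rational $\theta_2\in[\beta,1)$ close to $1$ with

$$a(1-\beta_0)+(1-a)(1-\theta_2)\le1-\gamma. \tag{4}$$

Finally take $\eta<1-\max\{\theta_1,\theta_2\}$ small and $\alpha'$ close to $\alpha$. By continuity, these choices can be made so that

$$D(\beta_0\|\theta_1+\eta)\le\Lambda',\qquad \tfrac12D(\beta_0\|\alpha')\le\Lambda'. \tag{5}$$

*Construction.* Start from a 2-CSP as in Theorem 9. Take $r=O(\ln\ln R)$ with $r\ge6\eta^{-2}\ln H$, such that $k=pr/(1-a)$, $ak$ and $\beta_0ak$ are integers. The structural dimensions are the label dimensions and a set $A$ of $ak$ anchors. There are two kinds of blocks, and all tests are drawn independently.

- **First kind.** For each $i=0,\dots,1/\zeta$, draw $\lceil R^{(i+2)\zeta}\rceil$ many $\theta_1$-tests. For each such test $Z$, make a block of $\lceil R^{1-(i-1)\zeta}\rceil$ points with active set $Z\cup A$. These blocks have *level* $i$.
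- **Second kind.** For each $Y\subseteq A$ of size $\beta_0|A|$, draw $\lceil R^\zeta\rceil$ many $\theta_2$-tests. For each such test $Z$, make a block of $\lceil R^{1+\zeta}\rceil$ points with active set $Z\cup Y$.

Append noise and assume the conclusions of Lemma 6. We have $k=O(\ln\ln R\cdot\ln\ln\ln R)$, so $2^{|A|}=R^{o(1)}$. Thus $R\le m\le R^{1+4\zeta}$ and $k\le(\ln\ln m)^2$.

*Completeness.* Let $\sigma$ be a satisfying assignment. The set $K_\sigma\cup A$ has size $k$. By Lemma 10(i), two points in a block of the first kind agree on at most $(1-\theta_1)(1-a)k$ of its dimensions. In a block of the second kind, they agree on at most $(1-\beta_0)ak+(1-\theta_2)(1-a)k$. Points of different blocks agree on none. By (3) and (4), the set is $\gamma$-separating.

*Soundness.* Suppose the value is at most $\eta/2$. For a set $J$ of label dimensions with $|J|\le\ln R/\Lambda'$, put $x=|J|\Lambda'/\ln R$ and $i(J)=\lfloor x/\zeta\rfloor$. Say that a test $Z$ *catches* $J$ if $|Z\cap J|\le\beta_0|J|$.

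By Lemma 10(ii) and (5), a $\theta_1$-test catches $J$ with probability at least $R^{-x-o(1)}$. Level $i(J)$ has at least $R^{x+\zeta}$ tests. If $|J|\le\sqrt{\ln R}$, a $\theta_2$-test catches $J$ with probability at least $R^{-o(1)}$, and each $Y$ has at least $R^\zeta$ tests. In both cases, all the tests fail to catch $J$ with probability at most $\exp(-R^{\zeta-o(1)})$. There are $\exp(O(\ln^2R))$ choices of $J$ and $Y$. So with probability $1-o(1)$:

- every such $J$ is caught by a test of level $i(J)$;
- if $|J|\le\sqrt{\ln R}$, then for every $Y$ it is caught by a test drawn for $Y$.

Let $K$ be nonempty with $|K|\le\ln R/\Lambda'$. Split it into anchors $A'$, label dimensions $J$ and noise dimensions $F$.

Suppose first that $|J|>\sqrt{\ln R}$. Take a block of level $i=i(J)$ whose test catches $J$. By (5),

$$\tfrac12|F|D(\beta_0\|\alpha')\le|F|\Lambda'\le(1-x)\ln R\le(1-i\zeta)\ln R.$$

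The block is therefore large enough for Lemma 6(ii). It has two points with

$$\mathrm{dist}_K\le|A|+\beta_0|J|+\beta_0|F|<\beta|K|,$$

where the last step uses $|A|=o(\sqrt{\ln R})$.

Now suppose that $|J|\le\sqrt{\ln R}$. By averaging, some $Y$ has $|Y\cap A'|\le\beta_0|A'|$. Take a block of the second kind for this $Y$ whose test catches $J$. Since $\frac12|F|D(\beta_0\|\alpha')\le\ln R$, Lemma 6(ii) applies again. It gives two points with $\mathrm{dist}_K\le\beta_0|K|<\beta|K|$.

Hence $\mathrm{OPT}>\ln R/\Lambda'\ge(1-\epsilon)\ln m/\Lambda$. Running the supposed algorithm and checking its output would distinguish the two cases of Theorem 9. ■

## 5 Boolean vectors

For Boolean points $\mathrm{OPT}\ge\log_2m$, so Lemma 1 gives the constant ratio $(2\ln2+o(1))/D(\beta\|\alpha)$. We show that this dependence on $\alpha$ is necessary. The blocks now have two points each, and a greedy Gilbert–Varshamov construction keeps different blocks apart.

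**Theorem 12** *Assume randomized ETH. Let $0<\beta<\alpha<1/2$ and $\epsilon>0$. No randomized polynomial-time algorithm approximates* OPT *on Boolean inputs within*

$$(1-\epsilon)\,\frac{D(\beta\|\frac12)}{D(\beta\|\alpha)}.$$

**Proof.** Put $\Lambda'=(1+\zeta)D(\beta\|\alpha)$. Choose $\beta_0$, $\eta$ and $\alpha'\in(\alpha,1/2)$ so that $D(\beta_0\|\beta+\eta)$ and $D(\beta_0\|\alpha')$ are both at most $\Lambda'$. Use the label dimensions of Section 4.3 with

$$r=\Big\lceil\frac{(1+2\zeta)\ln R}{p\,D(\beta\|\frac12)}\Big\rceil,\qquad k=pr.$$

For large $R$, this satisfies $r\ge6\eta^{-2}\ln H$ and $k\le(1+3\zeta)\ln R/D(\beta\|\frac12)$.

Draw $M=\lceil R^{1+\zeta}\rceil$ independent $\beta$-tests $Z_t$, with final tables $T_t$. Index the coordinates of $\{0,1\}^k$ by the pairs $(e,i)$. Let $W_t$ consist of the zero word and the words $(T_t(e,i,w|_e))_{e,i}$ for all maps $w$. Then $|W_t|\le H^{2p}+1=R^{o(1)}$.

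Choose $c_1,\dots,c_M\in\{0,1\}^k$ in order, so that each word of $c_t\oplus W_t$ is at distance at least $\beta k$ from each word of every earlier $c_{t'}\oplus W_{t'}$. A ball of radius $\beta k$ has at most $2^k\exp(-kD(\beta\|\frac12))\le2^kR^{-1-2\zeta}$ words. At most $MR^{o(1)}$ such balls are forbidden at each step, so a choice exists. Exhaustive search finds it in time $R^{O(1)}$.

Create two points $x_t,y_t$ for each $t$. In the label dimension $(e,i,\tau)$, the point $x_t$ has the bit $c_t(e,i)$, and $y_t$ differs from $x_t$ exactly when this dimension lies in $Z_t$. Append $R^4$ noise dimensions. In each of them, independently for each $t$, the bit of $x_t$ is uniform and $y_t$ differs from it with probability $\alpha'$. Every pair of points differs in a noise dimension with probability at least $\alpha'$. As in Lemma 6(i), the instance has relative distance at least $\alpha$ with probability $1-o(1)$.

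Suppose $\sigma$ satisfies the CSP. On $K_\sigma$, both $x_t$ and $y_t$ restrict to words of $c_t\oplus W_t$, so points with different indices are at distance at least $\beta k$. The same holds for $x_t$ and $y_t$ by Lemma 10(i). Thus $\mathrm{OPT}\le k$.

Suppose the value is at most $\eta/2$, and fix a nonempty $K$ with $|K|\le\ln R/\Lambda'$. Apply Lemma 10(ii) to its label dimensions and (2) to its noise dimensions. For each $t$,

$$\Pr\big[\mathrm{dist}_K(x_t,y_t)\le\beta_0|K|\big]\ge\exp(-\Lambda'|K|)R^{-o(1)}\ge R^{-1-o(1)}.$$

These events do not depend on the words $c_t$, and they are independent for different $t$. So $K$ is $\beta$-separating with probability at most $\exp(-R^{\zeta-o(1)})$. A union bound gives $\mathrm{OPT}>\ln R/\Lambda'$ with probability $1-o(1)$.

The ratio between the two cases is at least $D(\beta\|\frac12)/\big((1+\zeta)(1+3\zeta)D(\beta\|\alpha)\big)$. Taking $\zeta$ small and applying Theorem 9 completes the proof. ■

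For small $\epsilon$ this bound exceeds one for all $\beta<\alpha<1/2$, so under randomized ETH the Boolean problem has no polynomial-time approximation scheme. For fixed $\beta$, its best ratio is $\Theta((\alpha-\beta)^{-2})$ as $\alpha$ decreases to $\beta$.

## 6 Further work

Three questions remain.

(i) **The Boolean constant**: The upper and lower bounds of Section 5 differ by the factor $2\ln2/D(\beta\|\frac12)$, which tends to $2$ as $\beta\to0$. What is the exact ratio?

(ii) **Longer promised solutions**: Theorem 5 needs a $\gamma$-separating set of size at most $\kappa\ln m$ for a small $\kappa$. How does the threshold change as $\kappa$ grows?

(iii) **Shorter promised solutions**: For $\gamma=\beta$, Theorem 7 allows the size of the promised solution to be a parameter. Can $(\ln\ln m)^2$ be replaced by a parameter in Theorem 11 for every $\gamma>\beta$?
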